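# A time–precision law for one-shot identification of chaotic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long, and how accurately, must one trajectory be observed before it reveals its governing equation? We answer this question, up to logarithmic factors, for a class of chaotic polynomial flows. With a dictionary of the $N$ monomials of degree at most $D$ and an observation of duration $T$, recovery loses about $N/T+D$ digits, for almost every initial condition in the basin of the attractor. The law holds for every chaotic attractor of a three-dimensional polynomial field with algebraic coefficients, including the classical Lorenz attractor. It holds in higher dimensions under an explicit inequality between Lyapunov exponents. No mixing is assumed. In contrast, a three-dimensional trajectory that settles exponentially onto an equilibrium, a cycle, or an analytic torus loses at least a multiple of $\sqrt N$ digits, however long it is observed.

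*system identification | chaos | conditioning | Lyapunov exponents | experimental design*

---

How much does a single experiment reveal when its measurements are inexact? Boullé, Halikias, Otto, and Townsend [1, 2] proved a zero-one law for noiseless data: if one input identifies an analytic system in a prescribed dictionary, then almost every Gaussian input does. They left stability under noise and adaptive design open. The distinction matters for regression methods such as SINDy and its weak form [3, 4], because polynomial dictionaries can have full rank and still be severely ill-conditioned [5].

Chaos is known to help. Tran and Ward [7] used ergodic properties to recover Lorenz-like systems from corrupted data, and Gallo, Anselmi, and Lazzari [6] found better conditioned moment matrices in chaotic regimes. The closest result is due to Shumaylov et al. [8]. They showed that an attractor of dimension greater than $n-1$ in $\mathbb R^n$ determines an analytic vector field. Assuming exponential mixing, they also proved stability for a fixed dictionary and a sufficiently long observation. That theorem does not say how the required time and precision grow with the dictionary.

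A related question arises in transcendence theory, where one bounds the size or the number of zeros of a polynomial on a fixed compact piece of a trajectory [9–11]. Our concern is what is gained as the piece grows longer.

We determine the joint dependence on dictionary size and observation time. The reason for the law is that a chaotic orbit supplies, every $O(\log N)$ units of time, a point that is algebraically as good as an independent random sample from the whole state space. This holds even when the attractor has zero volume.

## Results

Let $X$ be a polynomial vector field on $\mathbb R^n$ with flow $\varphi_t$. We observe a trajectory $u(t)=\varphi_t(x)$ that stays in a cube $K=[-R,R]^n$, $R\ge1$, for all $t\ge0$. The dictionary spans the space $\mathcal P_D$ of polynomials of degree at most $D$, of dimension $N=\binom{n+D}{n}$. With $\|P\|$ the Euclidean norm of the coefficients, define

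$$
b(D,T)=-\log\ \min_{P\in\mathcal P_D,\ \|P\|=1}\ \max_{0\le t\le T}|P(u(t))|\ \in[0,\infty]. \tag{1}
$$

Thus $e^b$ is the norm of the inverse of the recovery map of [1], and noiseless identifiability means $b<\infty$. We call $b$ the number of digits lost.

Let $\mu$ be a nonatomic ergodic invariant probability measure on $K$, with Lyapunov exponents $\lambda_1,\dots,\lambda_n$. Let $h$ be the sum of the positive exponents, and let $J_t(x)$ be the product of the singular values of $d\varphi_t(x)$ that exceed one. The *basin* $\mathcal B$ consists of the points $x$ whose forward orbit stays in $K$, whose time averages converge weakly to $\mu$, and for which $\liminf_{t\to\infty} t^{-1}\log J_t(x)\ge h$.

We call $\mu$ a *chaotic attractor* if $\mathcal B$ has positive volume, exactly one exponent is zero, and both signs occur among the others. Write $a_+$ for the smallest positive exponent and $a_-$ for the smallest modulus of a negative one. We assume that volume contracts more slowly than the weakest stable direction:

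$$
\lambda_1+\dots+\lambda_n>-a_-. \tag{2}
$$

This is automatic when only one exponent is negative, and hence for every chaotic attractor in $\mathbb R^3$. Below, $c,C>0$ depend only on $X$, $K$, and $\mu$, and may change from line to line.

**Theorem 1 (Time–precision law).** *Let $\mu$ be a chaotic attractor satisfying (2). For Lebesgue almost every $x\in\mathcal B$ there is $D_0(x)$ such that the following hold for all $D\ge D_0(x)$.*

*i) For every $T\ge1$,*

$$b(D,T)\ge c\left(\frac NT+D\right).$$

*ii) If the coefficients of $X$ are algebraic numbers, then for every $T\ge C\log N$,*

$$b(D,T)\le C\left(\frac{N\log N}{T}+D\right)\log N.$$

*iii) For arbitrary real coefficients, $b(D,T)\le CD\log N$ whenever $T\ge C(N/D)\log N$.*

Up to logarithms, the product of time and digits therefore equals the number of unknowns until the critical time $N/D\asymp D^{n-1}$. After that time the loss stays at about $D$ digits, which the monomial basis would lose even if data filled the cube.

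The next statement connects (1) to measurement noise. It also shows that the term $N/T$ is a property of the inverse problem, whatever method is used to solve it.

**Proposition 1 (Noisy data).** *Let $u$ be any trajectory in $K$, and let $D\ge\max(1,\deg X)$ and $T\ge1$.*

*i) Suppose $b<\infty$ and a continuous measurement $y$ satisfies $|y-u|\le\varepsilon\le e^{-b-CD}$ on $[0,T]$. Any $\widehat X\in\mathcal P_D^n$ minimizing the weak residual*

$$\max_{s,t\in[0,T],\ |t-s|\le1}\Big|y(t)-y(s)-\int_s^t\widehat X(y)\Big|$$

*satisfies $\|\widehat X-X\|\le e^{2b+CD}\varepsilon$.*

*ii) If $T\le cN$, there is $Y\in\mathcal P_D^n$ with $\|Y\|=1$ such that, for all small $\eta$, the trajectory of $X+\eta Y$ from $x$ stays within $|\eta|e^{CD-cN/T}$ of $u$ on $[0,T]$.*

The lower bounds follow from counting dimensions. The upper bounds rest on an inequality for polynomials in many points of one orbit. Write $|\Phi|_\infty$ for the largest modulus of a coefficient of $\Phi$.

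**Theorem 2 (Remez inequality along a chaotic orbit).** *Let $\mu$ be a chaotic attractor satisfying (2). For each pair of integers $N\ge2$ and $1\le q\le N^3$, fix a nonzero polynomial $\Phi=\Phi_{N,q}$ in $q$ points of $\mathbb R^n$, of degree at most $E=E_{N,q}\in[1,N^3]$ in each point. Then for almost every $x\in\mathcal B$, all sufficiently large $N$, and all $q\le N^3$,*

$$
\max_{0\le t_1,\dots,t_q\le Cq\log N}\big|\Phi(u(t_1),\dots,u(t_q))\big|\ \ge\ N^{-CqE}\,|\Phi|_\infty .
$$

The number of points may grow with $N$, and the time is linear in that number. The proof compares two counts at resolution $\delta=N^{-C}$. The first says that tuples on which $\Phi$ is always small have little more than $n-1$ degrees of freedom per point.

**Lemma 1 (Degenerate tuples).** *Let $\Phi\neq0$ be a polynomial in $q$ points, of degree at most $E\ge1$ in each. Let $k\ge q$ and $0<\delta\le c$. The set of $(y_1,\dots,y_k)\in K^k$ such that*

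$$|\Phi(y_{i_1},\dots,y_{i_q})|\le2^{-k}\delta^{2qE}|\Phi|_\infty\quad\text{for all }i_1<\dots<i_q$$

*can be covered by $(CkE)^{nk}\,\delta^{-(n-1)k-q}$ cubes of side $\delta$.*

The second says that tuples taken from a chaotic orbit have more degrees of freedom than this.

**Lemma 2 (Orbits escape thin sets).** *Let $\mu$ be a chaotic attractor satisfying (2). There are $\gamma\in(0,1)$, $\Gamma>0$, and Borel sets $\mathcal B_1\subset\mathcal B_2\subset\cdots$ with union $\mathcal B$, such that the following holds for every $l$, all $\delta$ below some $\delta_l>0$, and all $k\ge1$. If a closed set $S\subset(\mathbb R^n)^k$ is covered by $\delta^{-(n-1+2\gamma)k}$ cubes of side $\delta$, then*

$$
\operatorname{vol}\big\{x\in\mathcal B_l:\ (\varphi_{t_1}x,\dots,\varphi_{t_k}x)\in S\ \text{ for all }0\le t_i\le\Gamma k\log(1/\delta)\big\}\le\delta^{\gamma k}.
$$

To deduce Theorem 1, we take $\Phi$ to be a minor of the matrix of time derivatives of the degree-$2D$ dictionary at $q$ points. A polynomial of degree $D$ that is small on the trajectory has $N$ independent multiples that are also small. The minor then carries a factor $e^{-cNb}$, while Theorem 2 bounds it from below.

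## Discussion

The hypotheses hold for the Lorenz system used as an example in [1].

**Corollary 1 (Lorenz system).** *Consider the Lorenz equations with parameters $10$, $28$, $8/3$. For almost every initial condition near the Lorenz attractor and every $\alpha>0$,*

$$b(D,D^\alpha)=D^{\max(3-\alpha,\,1)+o(1)}\qquad(D\to\infty).$$

The critical time is about $N^{2/3}$, much less than one unit of time per unknown. An argument that treats each unit of time as one independent sample of the dictionary cannot reach this range, since it needs at least $N$ samples.

Regular dynamics behave differently.

**Proposition 2 (Regular dynamics).** *Let $2\le d<n$, and let $\Sigma$ be a finite union of images of $[-1,1]^d$ under maps analytic near that cube. If $\operatorname{dist}(u(t),\Sigma)$ decays exponentially, then $b(D,T)\ge c'N^{1/d}$ for all large $D$ and all $T$, with $c'>0$ independent of $D$ and $T$.*

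In $\mathbb R^3$, exponentially attracting equilibria, cycles, and analytic tori thus cost at least $c'D^{3/2}$ digits at all times, whereas chaotic attractors reach $CD\log D$. The proposition also shows that (2) cannot simply be dropped. Appending $\dot w=-w$ to the Lorenz system gives a chaotic attractor in $\mathbb R^4$ with $b\ge c'D^{4/3}$ for all $T$.

Theorem 1 also limits what experimental design can achieve. The proof of part i) applies to any $\lceil T\rceil$ trajectories of unit duration in $K$, however their initial conditions are chosen. Under the hypotheses of part ii), no such schedule of restarts, adaptive or not, reduces the digits lost by more than a factor $C\log^2N$ compared with watching one orbit for the same total time.

Several questions remain. The upper and lower bounds differ by up to two logarithms, and we do not estimate $D_0(x)$. We do not know whether chaos makes the arithmetic hypothesis in part ii) unnecessary; for nonchaotic flows, Diophantine properties of the coefficients do affect $b$ [9]. Strongly dissipative attractors in high dimension violate (2), and the law for those that lie on no analytic hypersurface is open.

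## Materials and Methods

Complete proofs are in the Supporting Information. Lemma 1 combines the Remez inequality [20] and Milnor's bound [19] with a grid count in the manner of Vitushkin [18]. Lemma 2 adapts the counting behind Ruelle's inequality [17] and Young's dimension formula [16] to many times at once. It uses Yomdin's theorem [14] in the integrated form associated with Kozlovski [15]. Wronskians of monomials are the extactic polynomials of [22], and minors of derivative matrices were used for lower bounds on trajectories in [10]. Making a determinant small through the multiples of one polynomial is a device from transcendence theory; see, for example, [23].

---

# Supporting Information

## 1. Lower bounds and noisy data

By Cauchy's existence theorem, a trajectory in $K$ extends holomorphically, with a uniform bound, to a complex neighborhood of $[0,\infty)$ of fixed width. There,

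$$|P\circ u|\le e^{CD}\|P\|\qquad(P\in\mathcal P_D). \tag{3}$$

We also use Bernstein's estimate. Suppose a function is holomorphic and bounded by $A$ on a fixed neighborhood of an interval or cube, and its Chebyshev coefficients with all indices below $L$ vanish. Then it is bounded by $CAe^{-cL}$ on the interval or cube.

**A. Proof of Theorem 1 i).** Let $L\ge0$ be the largest integer with $L\lceil T\rceil<N$. Require the first $L$ Chebyshev coefficients of $P\circ u$ to vanish on each of the first $\lceil T\rceil$ unit intervals. These are fewer than $N$ linear conditions, so some $P$ of norm one satisfies them. By (3) and Bernstein's estimate, $b\ge cN/T-CD$.

The Chebyshev polynomial of degree $D$ in $z_1/R$ is bounded by one on $K$. Its value at $z_1=\sqrt{-1}$ grows exponentially in $D$, and hence so does its coefficient norm. Thus $b\ge cD$ for large $D$. A convex combination of the two bounds proves the claim. ∎

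**B. Proof of Proposition 1.** For i), the residual of $X$ is at most $C\varepsilon$. Hence $Y=\widehat X-X$ satisfies $|\int_s^tY(y)|\le C\varepsilon$ whenever $|t-s|\le1$.

Let $P$ be a nonzero component of $Y$. By (1), $|P(u(t_0))|\ge e^{-b}\|P\|$ for some $t_0\in[0,T]$. Near $K$, the Lipschitz constant of $P$ is at most $e^{CD}\|P\|$. Given the bound on $\varepsilon$, the function $P(y(t))$ therefore has constant sign and modulus at least $\frac12e^{-b}\|P\|$ on a subinterval of $[0,T]$ of length $e^{-b-CD}$. Integrating over it gives $\|P\|\le e^{2b+CD}\varepsilon$.

For ii), the derivative $v$ of the trajectory with respect to $\eta$ solves

$$\dot v=dX(u)\,v+Y(u),\qquad v(0)=0,$$

and is linear in $Y$. With $L$ as in part A, choose $Y$ of norm one so that the first $L$ Chebyshev coefficients of $v$ vanish on each of the first $\lceil T\rceil$ unit intervals. This imposes fewer than $nN$ conditions.

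Let $V=\max_{[0,\lceil T\rceil]}|v|$. Grönwall's inequality along complex segments bounds $v$ by $C(V+e^{CD})$ on a fixed neighborhood of each unit interval. Hence $V\le Ce^{-cL}(V+e^{CD})$. If $T\le cN$ with $c$ small, then $L$ is large enough to absorb $V$ on the left, and $V\le e^{CD-cN/T}$. Increasing $C$ absorbs the $O(\eta^2)$ remainder for small $\eta$. ∎

**C. Proof of Proposition 2.** In this proof, constants may also depend on $\Sigma$ and on the decay rate. On each patch of $\Sigma$, and on each of the first $L$ unit time intervals, require the Chebyshev coefficients of the pullback of $P$ with all indices below $L$ to vanish. There are at most $CL^d+L^2$ conditions, so a solution of norm one exists with $L=\lfloor cN^{1/d}\rfloor$.

It satisfies $|P|\le e^{CD-cL}$ on $\Sigma$ and on $u([0,L])$. For $t\ge L$, the point $u(t)$ lies within $Ce^{-cL}$ of $\Sigma$, so a bound of the same form holds there. Finally, $N^{1/d}/D\to\infty$. ∎

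## 2. Proof of Lemma 1

The Remez inequality [20] states that a polynomial $G$ of degree at most $E$ satisfies

$$\sup_K|G|\le\left(\frac{4n\operatorname{vol}K}{\operatorname{vol}A}\right)^E\sup_A|G|$$

for every $A\subset K$ of positive volume. Also $|G|_\infty\le C^E\sup_K|G|$. So, for $y$ uniform in $K$ and $\delta\le c$,

$$\mathbb P\big(|G(y)|<\delta^{2E}|G|_\infty\big)\le\delta. \tag{4}$$

Set $\omega=\delta^{2qE}|\Phi|_\infty$. Call a sequence of points *poor* if $|\Phi|<\omega$ on all its subsequences of length $q$.

**A. Random sequences are rarely poor.** Choose a monomial $y_1^{\alpha_1}\cdots y_q^{\alpha_q}$ whose coefficient has modulus $|\Phi|_\infty$. Let $\Phi_i(y_1,\dots,y_i)$ be the coefficient of $y_{i+1}^{\alpha_{i+1}}\cdots y_q^{\alpha_q}$ in $\Phi$. Then $\Phi_q=\Phi$ and $|\Phi_0|=|\Phi|_\infty$. Moreover, $\Phi_{i-1}$ is one of the coefficients of $\Phi_i$ viewed as a polynomial in $y_i$.

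Scan $j$ independent uniform points of $K$. Having accepted $y_1,\dots,y_{i-1}$, accept the next point $y$ if

$$|\Phi_i(y_1,\dots,y_{i-1},y)|\ge\delta^{2E}|\Phi_{i-1}(y_1,\dots,y_{i-1})|.$$

By (4), each rejection has conditional probability at most $\delta$. If $q$ points are accepted, the sequence is not poor. Summing over the possible patterns of rejections gives

$$\mathbb P(j\text{ independent points form a poor sequence})\le2^j\delta^{j-q}. \tag{5}$$

This holds trivially for $j\le q$.

**B. Counting cubes.** The set in the lemma is contained in the compact set

$$S=\Big\{y\in K^k:\ \sum_{i_1<\dots<i_q}\Phi(y_{i_1},\dots,y_{i_q})^2\le2^{-k}\omega^2\Big\},$$

all of whose elements are poor. Translate the grid $\delta\mathbb Z^{nk}$ by a uniform random vector in $[0,\delta)^{nk}$. For a set $I$ of coordinates, an *$I$-flat* is an affine subspace obtained by fixing those coordinates at grid values. The expected number of $I$-flats meeting $S$ is $\delta^{-|I|}\operatorname{vol}(\pi_IS)$, where $\pi_I$ is the coordinate projection.

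Suppose $I$ contains all $n$ coordinates of exactly $j$ of the $k$ points. Then $|I|\le(n-1)k+j$. For any element of $S$, those $j$ points form a poor sequence, so (5) gives $\operatorname{vol}(\pi_IS)\le C^k\delta^{j-q}$. Summing over $I$, we find a translate for which at most $C^k\delta^{-(n-1)k-q}$ flats meet $S$.

By Milnor's theorem [19], a subset of $\mathbb R^m$ defined by nonstrict polynomial inequalities whose degrees sum to $e$ has at most $(2+e)^m$ connected components. The intersection of $S$ with a flat has $e\le2qE+2nk$, so it has at most $(CkE)^{nk}$ components.

Now take a closed grid cube meeting $S$, and a face $F$ of least dimension that meets $S$, possibly the cube itself. Then $S\cap F$ avoids the relative boundary of $F$. It is therefore a union of components of the intersection of $S$ with the flat spanned by $F$. Assign one of these components to the cube. A component assigned in this way determines $F$, and $F$ belongs to at most $2^{nk}$ cubes. Multiplying the three counts proves the lemma. ∎

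## 3. Proof of Lemma 2

Multiply $X$ by a smooth compactly supported cutoff equal to one near $K$. This makes the flow complete and changes nothing on $\mathcal B$ or on the support of $\mu$. Put

$$H_\pm=\sum_i\max(\pm\lambda_i-a_\pm,0),\qquad\Gamma=\frac1{a_+}+\frac1{a_-}.$$

Exactly one exponent vanishes, so (2) gives

$$
d_*:=1+\frac{h-H_+}{a_+}+\frac{h-H_-}{a_-}=n+\frac{\lambda_1+\dots+\lambda_n}{a_-}>n-1. \tag{6}
$$

Let $\gamma>0$ be small. The constants in $O(\gamma)$ below depend only on $n$ and the exponents. All smallness conditions on $\delta$ are independent of $k$ and $S$.

**A. A time step.** With $\sigma_i$ denoting singular values, define

$$g_\pm(y)=\sum_i\log\max\big(1,\ e^{-a_\pm\tau}\sigma_i(d\varphi_{\pm\tau}(y))\big).$$

By Oseledets' theorem and bounded convergence, $g_\pm/\tau\to H_\pm$ in $L^1(\mu)$ as $\tau\to\infty$. All but countably many time maps of an ergodic flow are ergodic. We may therefore fix $\tau\ge1/\gamma$ such that $f=\varphi_\tau$ is ergodic and $\int|g_\pm-\tau H_\pm|\,d\mu<\gamma\tau$.

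The $f$-orbit of every $x\in\mathcal B$ equidistributes to $\mu$. Indeed, any weak limit $\mu'$ of its empirical measures satisfies $\mu=\tau^{-1}\int_0^\tau(\varphi_t)_*\mu'\,dt$. The measures under the integral are $f$-invariant, so ergodicity forces $\mu'=\mu$.

Since $\mu$ is ergodic and nonatomic, it gives no mass to the zeros of $X$. Fix $v>0$ with $\mu\{|X|\le v\}<\gamma^3$. Let $\mathcal B_l$ consist of the $x\in\mathcal B$ such that, for all $m\ge l$,

$$
\begin{gathered}
\sum_{j=0}^m|g_\pm(f^jx)-\tau H_\pm|\le\gamma\tau m,\qquad
\#\{0\le j\le m:|X(f^jx)|\le v\}\le\gamma^3m,\\
J_{\tau m}(x)\ge e^{(h-\gamma)\tau m}.
\end{gathered} \tag{7}
$$

These sets increase to $\mathcal B$.

**B. Volume of dynamical balls.** Let

$$B_m(y)=\{x:\ |f^jx-f^jy|<\rho\ \text{ for }0\le j\le m\}.$$

Yomdin's theorem on local volume growth of $C^\infty$ maps [14] provides $\rho\in(0,\frac12)$ and $C_\gamma$ with the following property. For all $y$ and $m$, and every affine unit cube $Q$ of any dimension $e\ge1$, the $e$-dimensional volume of $f^m(Q\cap B_m(y))$ is at most $C_\gamma e^{\gamma m}$.

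Apply this to the slices of $B_m(y)$ parallel to each coordinate subspace and integrate. Since $J_{\tau m}=\max_{0\le e\le n}\|\wedge^e df^m\|$, we obtain $\int_{B_m(y)}J_{\tau m}\le C_\gamma e^{\gamma m}$, after enlarging $C_\gamma$. By (7),

$$\operatorname{vol}(\mathcal B_l\cap B_m(y))\le C_\gamma e^{-(h-2\gamma)\tau m}\qquad(m\ge l). \tag{8}$$

**C. Blocks and marks.** Set

$$m_\pm=\Big\lfloor\frac{(1-2\gamma)\log(1/\delta)}{a_\pm\tau}\Big\rfloor,\qquad p=m_-+m_+,\qquad w=\lfloor\gamma\min(m_-,m_+)\rfloor,\qquad m=kp.$$

For small $\gamma$, and then small $\delta$, we have $w\ge\gamma^2p$, $m\ge l$, and

$$(1-3\gamma)\Gamma k\log(1/\delta)\le\tau m\le\Gamma k\log(1/\delta)-1. \tag{9}$$

The $i$th *block* is $[(i-1)p,\,ip]$. Its *window* consists of the $w$ consecutive integers starting at $(i-1)p+m_-$. For $x\in\mathcal B_l$, let the *mark* $j_i$ be the first integer of this window with $|X(f^{j_i}x)|>v$. If there is none, take the first integer of the window and call the mark slow. By (7), at most $\gamma k$ marks are slow. The vector $\mathbf j$ of marks takes at most $p^k\le\delta^{-\gamma k}$ values.

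**D. The flow direction.** Fix $s_0\in(0,1)$ so small that, along any orbit segment of duration $s_0$, the position varies by less than $\rho/4$, the field $X$ by less than $v/2$, and $g_\pm$ by less than $1/2$.

Let $Z$ be the set whose volume is to be bounded. By (9), for $x\in Z$ and $s\in[0,s_0]^k$, the tuple

$$Y(x,s)=\big(\varphi_{s_i}f^{j_i}x\big)_{i=1}^k$$

lies in $S$. For a closed cube $Q=Q_1\times\dots\times Q_k$ of the given cover, let $Z_{Q,\mathbf j}$ consist of those $x\in Z$ with marks $\mathbf j$ for which $Y(x,s)\in Q$ for some $s$.

If the $i$th mark is not slow, the segment $s_i\mapsto\varphi_{s_i}f^{j_i}x$ advances in a fixed direction at speed at least $v/2$. It therefore spends time at most $2\sqrt n\,\delta/v$ in $Q_i$. For small $\delta$, each cube $Q$ thus accounts for a fraction at most $\delta^{(1-2\gamma)k}$ of all $s$. Every $x\in Z$ must then belong to at least $\delta^{-(1-2\gamma)k}$ of the sets $Z_{Q,\mathbf j}$, so

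$$\operatorname{vol}Z\le\delta^{(1-2\gamma)k}\sum_{Q,\mathbf j}\operatorname{vol}Z_{Q,\mathbf j}. \tag{10}$$

**E. The stable and unstable directions.** Consider a ball with center $y$ and sufficiently small radius $r$. Its image under $f^{\pm1}$ lies within distance $r/2$ of an ellipsoid with semiaxes $r\sigma_i(df^{\pm1}(y))$. The image is therefore covered by at most $C_ne^{g_\pm(y)}$ balls of radius $e^{a_\pm\tau}r$, where $C_n$ depends only on $n$. Fix such a cover for every ball and each sign.

Fix $Q$ and $\mathbf j$. For $x\in Z_{Q,\mathbf j}$, choose $s$ with $Y(x,s)\in Q$. In block $i$, start from the ball of radius $\sqrt n\,\delta$ concentric with $Q_i$. Follow the $i$th component of $Y(x,s)$ forward to the end of the block, and backward to its beginning. At each step choose a ball of the fixed cover that contains the new point. The list of all $m$ choices is the *code* of $x$.

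Each block has at most $m_+$ forward steps and $(1+\gamma)m_-$ backward steps, so all radii are at most $\sqrt n\,\delta^\gamma$. For small $\delta$, this has two consequences.

First, if $x$ and $x'$ have the same code, then $|f^jx-f^jx'|\le\rho/2+2\sqrt n\,\delta^\gamma<\rho$ for $0\le j\le m$. The points with a given code thus lie in one dynamical ball.

Second, the step from time $j$ offers at most $C_ne^{g_\pm(f^jx)+1}$ choices. Each time $j$ starts at most one forward and one backward step. By (7), (9), and $\tau\ge1/\gamma$, the product of the numbers of choices along the code is at most

$$
\begin{aligned}
W&=\exp\big(k\tau\,[m_+H_++(1+\gamma)m_-H_-]+2\gamma\tau m+(1+\log C_n)m\big)\\
&\le\delta^{-(H_+/a_++H_-/a_-+O(\gamma))k}.
\end{aligned}
$$

If we instead make every choice uniformly at random, each code that occurs has probability at least $1/W$. Hence at most $W$ codes occur. Combining this with (6), (8), and (9) yields

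$$\operatorname{vol}Z_{Q,\mathbf j}\le WC_\gamma e^{-(h-2\gamma)\tau m}\le\delta^{(d_*-1-O(\gamma))k}.$$

There are at most $\delta^{-(n-1+3\gamma)k}$ pairs $(Q,\mathbf j)$, so (10) gives

$$\operatorname{vol}Z\le\delta^{(d_*-(n-1)-O(\gamma))k}.$$

By (6), this is at most $\delta^{\gamma k}$ once $\gamma$ is small enough. ∎

## 4. Proof of Theorem 2

Take $\gamma$ and $\Gamma$ from Lemma 2, and put $k=\lceil q/\gamma\rceil$ and $\delta=N^{-7n/\gamma}$. For large $N$ we have $CkE\le N^7$, and $q\le\gamma k$ always holds. The closed set in Lemma 1 is therefore covered by $\delta^{-(n-1+2\gamma)k}$ cubes.

Suppose $|\Phi|\le2^{-k}\delta^{2qE}|\Phi|_\infty$ on all $q$-tuples from the initial orbit segment of duration $\Gamma k\log(1/\delta)$. Then all $k$-tuples from that segment lie in this set. By Lemma 2, for large $N$ the points $x\in\mathcal B_l$ for which this happens have volume at most $\delta^{\gamma k}\le N^{-7nq}$.

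These bounds are summable over $N$ and $q$. By the Borel–Cantelli lemma, almost every $x\in\mathcal B_l$ is exceptional for only finitely many pairs. The same then holds for almost every $x\in\mathcal B$. Finally, $\Gamma k\log(1/\delta)\le Cq\log N$ and $2^{-k}\delta^{2qE}\ge N^{-CqE}$. ∎

## 5. Upper bounds in Theorem 1

Let $N'=\dim\mathcal P_{2D}\le2^nN$, and view $X$ as a derivation. For integers $q,M\ge1$, consider the linear map

$$P\in\mathcal P_{2D}\ \longmapsto\ \big((X^jP)(y_i)\big)_{1\le i\le q,\ 0\le j<M}. \tag{11}$$

A *jet minor* is an $N'\times N'$ minor $\Phi(y_1,\dots,y_q)$ of its matrix in the monomial basis. Its degree in each point is at most $E=M(2D+M\deg X)$.

**A. One small polynomial makes every jet minor small.** We claim that for $T\ge1$ and $t_1,\dots,t_q\in[0,T]$,

$$|\Phi(u(t_1),\dots,u(t_q))|\le\exp\big(-cNb+CN(M+D)\log(2M)\big). \tag{12}$$

Let $P$ attain the minimum in (1). Apply (3) and the two-constants theorem on unit subintervals of $[0,T]$. This gives a fixed $\theta>0$ such that $|P\circ u|\le e^{-\theta b+CD}$ on a complex neighborhood of $[0,T]$ of fixed width.

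Let $A$ be the square matrix defining $\Phi$, evaluated at the points $u(t_i)$, with row $(i,j)$ divided by $j!$. Its rows compute Taylor coefficients along the trajectory. Cauchy's estimates give

$$\|A\|\le e^{C(M+D)},\qquad\|A(PG)\|\le e^{-\theta b+C(M+D)}\|G\|\quad(G\in\mathcal P_D).$$

The Mahler measure $\mathfrak m$ is multiplicative, is bounded by the coefficient norm, and satisfies $\|G\|\le2^{nD}\mathfrak m(G)$ on $\mathcal P_D$ [21]. Hence $\|PG\|\ge4^{-nD}\|G\|$.

The subspace $P\cdot\mathcal P_D$ has dimension $N$, so at least $N$ singular values of $A$ are at most $e^{-\theta b+C(M+D)}$. The others are at most $\|A\|$. Multiplying them and restoring the factorials proves (12).

Now suppose that, for some collection of pairs $(D,q)$, we have fixed jet minors satisfying

$$qM\le CN,\qquad|\Phi|_\infty\ge N^{-CNM}. \tag{13}$$

Then $qE\le CN(M+D)$, and $q,E\le N^3$ for large $D$. Comparing Theorem 2 with (12) shows that, for almost every $x\in\mathcal B$ and all such pairs with $D$ large,

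$$b(D,T)\le C(M+D)\log N\qquad\text{whenever }T\ge C_1q\log N, \tag{14}$$

where $C_1$ is a fixed constant. It remains to construct minors satisfying (13).

**B. Real coefficients: proof of part iii).** An affine change of coordinates alters $b$ by $O(D)$ and preserves the hypotheses after enlarging $K$. We may thus assume $X(0)=(1,0,\dots,0)$. Take

$$M=2D+1,\qquad q=\binom{2D+n-1}{n-1}\le CN/D.$$

First replace $X$ by the constant field $\partial_1$. Then (11) is injective when the $y_i$ form a unisolvent set for degree $2D$ in the hyperplane $z_1=0$. So some jet minor $\Phi^0$ of $\partial_1$ is a nonzero polynomial with integer coefficients.

Let $\Phi$ be the jet minor of $X$ with the same rows. We have

$$X^jz^\alpha=\partial_1^jz^\alpha+\text{terms of degree greater than }|\alpha|-j.$$

Expanding the determinant shows that $\Phi^0$ is the homogeneous part of lowest degree of $\Phi$. Hence $|\Phi|_\infty\ge1$, and (14) proves part iii). ∎

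**C. Algebraic coefficients: proof of part ii).** We first show that $X$ has no nonconstant rational first integral $p_1/p_0$. Otherwise the nonzero polynomial

$$p_0(y_1)p_1(y_2)-p_1(y_1)p_0(y_2)$$

would vanish on all pairs of points of every trajectory with $p_0(x)\ne0$. Since $\mathcal B$ has positive volume, this contradicts Theorem 2 with $q=2$.

The constants of the derivation $X$ on $\mathbb R(z_1,\dots,z_n)$ are therefore the real numbers. In a differential field, elements that are linearly independent over the constants have nonzero Wronskian. Thus $P\mapsto(X^jP(y))_{0\le j<N'}$ is injective on $\mathcal P_{2D}$ for some $y\in\mathbb R^n$.

Let $1\le q\le N'$ and $M=\lceil N'/q\rceil$, so that $qM\le2N'$. Put $y_i=\varphi_{i\eta}(y)$ for small $\eta\neq0$. The data (11) determine linearly the confluent divided differences of $t\mapsto P(\varphi_ty)$ of orders $0,\dots,qM-1$, at the nodes $\eta,\dots,q\eta$, each repeated $M$ times. As $\eta\to0$, the divided difference of order $j$ tends to $X^jP(y)/j!$. So (11) is injective for small $\eta$, and some jet minor $\Phi$ is nonzero.

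Choose a positive integer $\ell$ such that the coefficients of $\ell X$ are algebraic integers. They lie in a fixed number field. On the degrees that occur in (11), applying $\ell X$ or any of its conjugates multiplies the sum of the moduli of the coefficients by at most $N^C$. The coefficients of $\ell^{MN'}\Phi$ are therefore algebraic integers of this field, all of whose conjugates have modulus at most

$$\ell^{MN'}\,N'!\,N^{CMN'}\le N^{C'NM}.$$

The product of the conjugates of a nonzero algebraic integer has modulus at least one. This gives $|\Phi|_\infty\ge N^{-CNM}$, which is (13).

Given $T\ge C_1\log N$, choose

$$q=\min\Big(N',\ \Big\lfloor\frac{T}{C_1\log N}\Big\rfloor\Big).$$

Then $M\le1+CN\log N/T$, and (14) proves part ii). ∎

## 6. Proof of Corollary 1

At the classical parameters, the Lorenz equations have a singular-hyperbolic attractor [12, 13]. By [13], it carries an ergodic hyperbolic physical measure $\mu$, with exponents $\lambda_1>0=\lambda_2>\lambda_3$. This measure has absolutely continuous center-unstable conditionals, so it is nonatomic. Time averages converge to $\mu$ for almost every point near the attractor. Take $K$ large enough to contain the forward orbits of these points.

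It remains to check the expansion condition in the definition of $\mathcal B$. The splitting $E^s\oplus E^{cu}$ on the attractor is continuous and dominated. Along an orbit converging to the attractor, the images of a plane in the center-unstable cone therefore approach $E^{cu}$. If the time averages of the orbit converge to $\mu$, the area in this plane grows at the $\mu$-average of the area growth rate on $E^{cu}$, which is $\lambda_1+\lambda_2=h$. Since $J_t$ dominates this area growth, almost every point near the attractor lies in $\mathcal B$.

Condition (2) holds because there is only one negative exponent. The coefficients are rational and $N\asymp D^3$. Parts i) and ii) of Theorem 1 with $T=D^\alpha$ give the result. ∎
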